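# SHARP BOUNDS FOR BINNED DENSITY ESTIMATION AND BANDWIDTH SELECTION WITH AN UNKNOWN BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density has $s$ bounded, square integrable derivatives to the right of an unknown endpoint, and a sample of size $n$ is counted in preassigned bins of width $b\to0$. For $s\ge2$, the minimax mean integrated squared error has order $n^{-2s/(2s+1)}+(b/n)^{1/2}+b^{s+1}$. For $s\ge4$, with the integrated squared second derivative bounded below, the minimax relative error for the asymptotically optimal local linear bandwidth has order $n^{-1/3}+(b^3/n)^{1/6}+b^{(s+1)/3}$. In each problem, when the middle term dominates, the exact local minimax constant is found at the least favorable type of boundary. For the bandwidth, it is expressed through the minimax risk for the cube root of a normal mean.

*AMS subject classifications.* 62G07, 62C20.

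*Key words and phrases.* Bandwidth selection, data binning, local linear density estimation, minimax lower bound, unknown endpoint.

## 1. Introduction.

A local linear fit to bin counts estimates a density without a loss of rate at the boundary. Cheng (1997) requires only that the bin width $b$ be small relative to the bandwidth, so that $b=o(n^{-1/5})$. That paper proposes a plug-in selector and reports relative errors of order $n^{-5/14}$ or $n^{-2/7}$, according as $\int f''f^{(4)}$ is negative or positive. Its boundary analysis lets the grid start at the endpoint of the support. We ask what any procedure can achieve when the endpoint is unknown and may fall inside a bin.

For sufficiently smooth densities without boundaries, the best rate for bandwidth selection is $n^{-1/2}$ and the best constant is known [see Hall and Marron (1991), Hall, Sheather, Jones and Marron (1991) and Fan and Marron (1992)]. On a known domain, Goldstein and Messer (1992) give optimal rates for plug-in estimation of functionals, and Bertin, El Kolei and Klutchnikoff (2018) treat the density itself. Hall and Park (2002) and Moriyama (2017) correct for unknown endpoints using unbinned data. Hall and Wand (1996) study the effect of binning on kernel estimators. In parametric models, grouping has long been used to make a threshold parameter regular [see Giesbrecht and Kempthorne (1976)]. We know of no earlier minimax theory for bandwidth selection with an unknown endpoint, or for density estimation from shrinking bins with one.

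The cost of not knowing the endpoint is substantial. A mean integrated squared error of order $n^{-4/5}$ is attainable if and only if $b=O(n^{-3/5})$. Neither linear binning nor another preassigned partition reduces the order of the number of cells needed. No selector attains the rate $n^{-5/14}$ uniformly, even from unbinned data. With four or more derivatives, the best rate is $n^{-1/3}$, and the rate $n^{-2/7}$ is attainable if and only if $b=O(n^{-5/21})$. These are minimax statements, so they do not contradict results for a fixed density with a known endpoint.

Section 2 treats the density. Section 3 gives the optimal rate for the bandwidth, and Section 4 gives the optimal constant. All proofs are collected in Section 5.

## 2. Density estimation from bin counts.

Let $X_1,\dots,X_n$ be independent with density $f$. Let $\tau\in[-\infty,\infty)$ be the left endpoint of the support, so that the case of no boundary is included. Values at $\tau$ are limits from the right, and are zero if $\tau=-\infty$. Fix an integer $s\ge2$. Write $\|f\|_s$ for the largest of the $L_2$ and $L_\infty$ norms of $f,f',\dots,f^{(s)}$ on $(\tau,\infty)$, and put

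$$\theta=\theta(f)=\int_\tau^\infty (f'')^2 .$$

**CONDITION 1.** The derivative $f^{(s-1)}$ is Lipschitz on $(\tau,\infty)$, $\|f\|_s\le M$ and $\theta(f)\ge1/M$.

Let $\mathcal F$ be the class of such densities. The smoothness assumed in Cheng's Theorem 2 corresponds to $s=7$. Call $f$ *interior* if both inequalities are strict. We take $M$ large enough that three densities on $[0,\infty)$ are interior: the standard exponential, the Maxwell density $(2/\pi)^{1/2}x^2e^{-x^2/2}$, and a fixed smooth density equal to $1/2$ on $[0,1]$. For $f_0$ with a finite endpoint $\tau_0$, define

$$\mathcal U_\eta(f_0)=\{f\in\mathcal F:\ |\tau-\tau_0|+\|f(\tau+\cdot)-f_0(\tau_0+\cdot)\|_{s-1}\le\eta\}.$$

The bins are $[jb,(j+1)b)$, $j\in\mathbb Z$, where $b=b_n\to0$. Unless stated otherwise, infima are over all procedures based on the bin counts. The procedures may use $s$.

Let $T$ be the right edge of the first occupied bin. Let $c_j$ be the count in $I_j=[T+(j-1)b,\,T+jb)$, $j\ge0$. For a multiple $d$ of $b$, let $g_{d,i}$ be the polynomial of degree less than $s$ whose integrals over the $s$ consecutive intervals of length $d$ starting at $T+id$ equal their observed relative frequencies. Put $g_d=g_{d,0}$.

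Let $a$ be the least multiple of $b$ with $a\ge n^{-1/(2s+1)}$. Take a smooth partition of unity $\{\chi_i\}_{i\ge0}$ with $\chi_0=1$ on $(-\infty,T]$ and $|\chi_i^{(k)}|\le Ca^{-k}$ for $k\le2$, such that $\chi_i(x)=0$ when $x\ge T$ and $|x-T-ia|\ge a$. The pilot estimator is

$$\tilde f=\sum_{i\ge0}\chi_i\,g_{a,i}.$$

Define $\hat f=\tilde f$ on $[T,\infty)$ and $\hat f=0$ to the left of $I_0$. With $\Phi$ the standard normal distribution function, set

$$\hat f(x)=\tilde f(x)\,\Phi\left(\frac{c_0-n\int_x^T|\tilde f|}{\sqrt{c_0}}\right),\qquad x\in I_0. \tag{1}$$

Locating a jump by matching the mass of its cell is the idea of Harten's (1989) subcell resolution. The factor $\Phi$ allows for the sampling error in that mass. Write $\operatorname{MISE}(\check f,f)=E_f\int_{\mathbb R}(\check f-f)^2$.

**THEOREM 1.** *Let $s\ge2$.*

(i) *The estimator $\hat f$ attains the order*

$$\inf_{\check f}\sup_{f\in\mathcal F}\operatorname{MISE}(\check f,f)\asymp n^{-2s/(2s+1)}+(b/n)^{1/2}+b^{s+1}. \tag{2}$$

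(ii) *If $n^{-(2s-1)/(2s+1)}\ll b\ll n^{-1/(2s+1)}$, then, uniformly in $f\in\mathcal F$,*

$$(n/b)^{1/2}\operatorname{MISE}(\hat f,f)\le \pi^{-1/2}f(\tau)^{3/2}+o(1).$$

*In the same range, for every interior $f_0$ with $f_0(\tau_0)>0$ and every $\eta>0$,*

$$\liminf_{n\to\infty}\,(n/b)^{1/2}\inf_{\check f}\sup_{f\in\mathcal U_\eta(f_0)}\operatorname{MISE}(\check f,f)\ge \pi^{-1/2}f_0(\tau_0)^{3/2}.$$

The middle term in (2) persists under other ways of binning.

**THEOREM 2.** *There is a constant $c>0$ such that the following hold for all large $n$.*

(i) *Partition $\mathbb R$ in advance into any $G$ Borel sets. Every estimator based on their counts has MISE at least $c(nG)^{-1/2}$ at some density $e^{-(x-\tau)}1\{x\ge\tau\}$ with $0\le\tau\le1$.*

(ii) *If $nb\ge1$, every estimator based on linearly binned counts with grid spacing $b$ has maximum MISE over $\mathcal F$ at least $c(b/n)^{1/2}$.*

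**REMARK 1.** If $\tau$ is a known bin edge, the pilot with $T=\tau$ attains $n^{-2s/(2s+1)}$ whenever $b=O(n^{-1/(2s+1)})$. Smoother densities then need fewer bins. With $\tau$ unknown, the same rate requires $b=O(n^{-(2s-1)/(2s+1)})$, so smoother densities need more bins.

## 3. Bandwidth selection.

For a kernel $K$, put $R(K)=\int K^2$ and $\mu_2(K)=\int u^2K(u)\,du$. As in Cheng (1997), the target is

$$h_*=\left\{\frac{R(K)}{n\mu_2(K)^2\theta}\right\}^{1/5}. \tag{3}$$

Define

$$r_n=n^{-1/3}+(b^3/n)^{1/6}+b^{(s+1)/3}.$$

For a polynomial $g$, let $\hat\tau(g)$ be the largest minimizer over $x\in[T-2b,T]$ of

$$\left|\int_x^T|g|-\frac{c_0}{n}\right|. \tag{4}$$

Put $\hat\theta(x)=\int_x^\infty(\tilde f'')^2$, and let $\hat h(x)$ be (3) with $\theta$ replaced by $\max\{\hat\theta(x),r_n\}$. Our first selector is

$$\hat h_1=\hat h(\hat\tau(g_b)).$$

It estimates curvature on the scale $a$, but locates the endpoint from only $s+1$ bins. The sampling error in the second step therefore shrinks with the mass near the endpoint.

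**THEOREM 3.** *Let $s\ge4$. The selector $\hat h_1$ attains the order*

$$\inf_{\check h}\sup_{f\in\mathcal F}E_f(\check h/h_*-1)^2\asymp r_n^2 .$$

*Moreover, for some $c>0$ and all large $n$,*

$$\inf_{\check h}\sup_{f\in\mathcal F}P_f\{|\check h/h_*-1|\ge cr_n\}\ge 1/4 .$$

*With $n^{-1/3}$ in place of $r_n$, the lower bounds hold for selectors based on the unbinned sample.*

**REMARK 2.** The first two terms of $r_n$ are forced by a one-parameter family, the Maxwell density truncated on the left at a small unknown point. The Maxwell density has $f'''(0)=0$, so $\int f''f^{(4)}=-\int(f''')^2<0$. This sign persists under small truncations. Hence the barrier $n^{-1/3}$ applies in the case for which Cheng reports the faster rate.

Table 1 gives some values of the two rates.

**TABLE 1.** *Minimax orders for $s=7$ and an unknown endpoint*

| Bin width | $n^{-1/5}$ | $n^{-5/21}$ | $n^{-1/3}$ | $n^{-3/5}$ | $n^{-13/15}$ |
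|---|---|---|---|---|---|
| MISE | $n^{-3/5}$ | $n^{-13/21}$ | $n^{-2/3}$ | $n^{-4/5}$ | $n^{-14/15}$ |
| Relative error for $h_*$ | $n^{-4/15}$ | $n^{-2/7}$ | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/3}$ |

## 4. The best constant.

For the density, the least favorable boundary is a jump. For the bandwidth, it is a quadratic zero. Cutting off a length $t$ at such a zero changes $\theta$ by order $t$, but removes mass only of order $t^3$. This leads to the constant

$$\Lambda=\inf_\delta\sup_{t\in\mathbb R}E\{\delta(t^3+Z)-t\}^2,\qquad Z\sim N(0,1).$$

A two-point bound gives $\Lambda>0$, and the choice $\delta(z)=z^{1/3}$ gives $\Lambda<\infty$. We have no closed form for $\Lambda$. Cube roots of normal variables also occur in parametric models with singular information [see Rotnitzky, Cox, Bottai and Robins (2000)].

A second constant accounts for the unknown level of the density near the zero. Put $d_j=3j^2+3j+1$ and

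$$S=\sum_{j\ge0}\frac1{d_j}=\frac{\pi}{\sqrt3}\tanh\frac{\pi}{\sqrt{12}},\qquad \kappa=\frac{S}{S-1}\approx4.28 .$$

Finally, define

$$\Gamma(f)=\frac{\Lambda\,(6\kappa)^{1/3}\,|f''(\tau)|^{11/3}}{25\,\theta(f)^2}.$$

**THEOREM 4.** *Let $s\ge4$ and $n^{-1/3}\ll b\ll n^{-1/(2s-1)}$. There is a selector $\hat h_2$ such that, uniformly in $f\in\mathcal F$,*

$$(n/b^3)^{1/3}E_f(\hat h_2/h_*-1)^2\le\Gamma(f)+o(1).$$

*For every interior $f_0$ with $f_0(\tau_0)=f_0'(\tau_0)=0<f_0''(\tau_0)$ and every $\eta>0$,*

$$\liminf_{n\to\infty}\,(n/b^3)^{1/3}\inf_{\check h}\sup_{f\in\mathcal U_\eta(f_0)}E_f(\check h/h_*-1)^2\ge\Gamma(f_0).$$

Letting $\eta\to0$ shows that $\Gamma(f_0)$ is the local minimax constant. The selector $\hat h_2$ is constructed in the proof and does not depend on $f_0$.

## 5. Proofs.

Let $F$ and $F_n$ be the true and empirical distribution functions. Put $\tau_1=\max(\tau,T-b)$, and let

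$$q(x)=\sum_{k<s}\alpha_k(x-\tau_1)^k$$

be the Taylor polynomial of $f$ at $\tau_1$ from the right. Both depend on the data only through the minimum $X_{(1)}$.

We write $Y=O_*(r)$ if each moment of $|Y|/r$ is bounded uniformly over $\mathcal F$ and large $n$. We write $Y=o_*(r)$ if these moments tend to zero uniformly. Here $r$ may depend on $X_{(1)}$. By *norm equivalence* we mean the equivalence of norms on polynomials of bounded degree, after rescaling the interval.

**LEMMA 1.** *We have $F(\tau_1)\le F(X_{(1)})=O_*(1/n)$. By replacing $O_*(1)$ observations, one can obtain an i.i.d. sample from $f$ that is independent of $X_{(1)}$.*

**PROOF.** The variable $F(X_{(1)})$ has the Beta$(1,n)$ law. Given $X_{(1)}=x$, the other observations, in random order, are i.i.d. from $f$ conditioned on $(x,\infty)$. Replace each of them independently, with probability $F(x)$, by a draw from $f$ conditioned on $(-\infty,x]$. Replace the minimum by a draw from $f$. The new sample is i.i.d. from $f$ for every $x$. The number of replacements is one plus a Binomial$(n-1,F(x))$ variable, and its $p$th moment is at most $C_p\{1+nF(x)\}^p$. ∎

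**LEMMA 2.** *For $k<s$, $|f^{(k)}(\tau_1)-f^{(k)}(\tau)|\le CF(\tau_1)^{1/(k+2)}$. If $s\ge3$, then $\int_\tau^{\tau_1}(f'')^2\le CF(\tau_1)^{1/3}$.*

**PROOF.** We may assume that $\mu=F(\tau_1)>0$. Let $I\subset(\tau,\infty)$ have length between $\ell$ and $2\ell$. Taylor's formula, norm equivalence and $f\ge0$ give

$$\sup_I|f^{(k)}|\le C\Big(\ell^{-k-1}\int_If+\ell\Big),\qquad \int_I(f'')^2\le C\ell^{-5}\Big(\int_If\Big)^2+C\ell^2\int_I(f''')^2,$$

the second when $s\ge3$. Take $\ell=\mu^{1/(k+2)}$ for the first claim and $\ell=\mu^{1/3}$ for the second. If $\tau_1-\tau\le\ell$, each claim follows from $\|f\|_s\le M$. Otherwise, the first inequality bounds $|f^{(k)}|$ by $C\ell$ throughout $(\tau,\tau_1)$. The second, summed over a partition of $(\tau,\tau_1)$, gives $C(\ell^{-5}\mu^2+\ell^2)\le C\mu^{1/3}$. ∎

For a nonrandom multiple $d\le1$ of $b$, define

$$\Delta(d)=\left\{\frac{|\alpha_0|d+|\alpha_1|d^2+d^3}{n}\right\}^{1/2}+\frac1n+d^{s+1}.$$

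**LEMMA 3.** *For fixed $j\ge0$, $\xi_j:=c_j/n-\int_{I_j}f=O_*(\Delta(b))$. For $k=0,1,2$,*

$$\sup_{|x-T|\le2d}|(g_d-q)^{(k)}(x)|=O_*(d^{-k-1}\Delta(d)), \tag{5}$$

$$\|(\tilde f-f)^{(k)}\|_{L_2(T,\infty)}+\sup_{[T-2b,T]}|(\tilde f-q)^{(k)}|=O_*(a^{s-k}). \tag{6}$$

**PROOF.** For fixed $i\ge0$,

$$F(T+id)\le F(\tau_1)+C(|\alpha_0|d+|\alpha_1|d^2+d^3).$$

Lemma 1 and binomial moment bounds give $(F_n-F)(T+id)=O_*(\Delta(d))$. This proves the claim on $\xi_j$. It also shows that the integrals of $g_d-q$ over the $s$ defining intervals are $O_*(\Delta(d))$. A polynomial of degree less than $s$ with all these integrals zero has $s$ zeros, and so vanishes. Norm equivalence now gives (5). Since $\Delta(a)\le Ca^{s+1}$, (5) bounds the second term in (6).

On $[T,\infty)$, each observation contributes to $\tilde f^{(k)}$ a function bounded by $Cn^{-1}a^{-k-1}$ and supported on an interval of length $Ca$. Its $L_2$ norm is at most $Cn^{-1}a^{-k-1/2}$. We may therefore pass to the sample of Lemma 1 and condition on $T$. By the Marcinkiewicz–Zygmund inequality in Hilbert space, the centered sum has norm $O_*(n^{-1/2}a^{-k-1/2})=O_*(a^{s-k})$.

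The mean reproduces polynomials of degree less than $s$. On $[T+ia,T+(i+1)a]$, it depends only on the values of $f$ in $[T+ia,T+(i+s+1)a]$. Taylor's formula on these intervals, summed over $i$, bounds the norm of the bias by $Ca^{s-k}\|f^{(s)}\|_{L_2}$. ∎

**LEMMA 4.** *Let $s\ge4$. For every statistic $\hat\tau$ with values in $[T-2b,T]$,*

$$\hat\theta(\hat\tau)-\theta=\int_{\hat\tau}^{\tau_1}(q'')^2+O_*(n^{-1/3}+b^{s-1}). \tag{7}$$

*Suppose that a polynomial $g$ satisfies $\sup_{[T-2b,T]}|g-q|=O_*(\Delta(b)/b)$, and put $t=|\hat\tau(g)-\tau_1|$. Then*

$$m(t):=\sum_{k<s}|\alpha_k|t^{k+1}=O_*(\Delta(b)), \tag{8}$$

*and $\hat\theta(\hat\tau(g))-\theta=O_*(r_n)$.*

**PROOF.** Put $e=\tilde f-f$. Integration by parts and (6) give

$$\int_T^\infty\{(\tilde f'')^2-(f'')^2\}=-2f''(T)e'(T)-2\int_T^\infty f'''e'+\int_T^\infty(e'')^2=O_*(a^{s-1}).$$

Replacing $\tilde f''$ by $q''$ on $[\hat\tau,T]$, and $f''$ by $q''$ on $[\tau_1,T]$, changes the integrals by $O_*(ba^{s-2})$. By Lemmas 1 and 2, the interval $(\tau,\tau_1)$ contributes $O_*(n^{-1/3})$. Since $s\ge4$, we have $a^{s-1}\le C(n^{-1/3}+b^{s-1})$. This proves (7).

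Because $f\ge0$, the criterion (4) is $O_*(\Delta(b))$ at $\tau_1$. It is no larger at $\hat\tau(g)$. Hence the integral of $|g|$ between these points is $O_*(\Delta(b))$, and so is that of $|q|$. Norm equivalence gives (8). The coefficients $\alpha_k$ are bounded, so

$$\Big|\int_{\hat\tau(g)}^{\tau_1}(q'')^2\Big|\le C\sum_{k\ge2}\alpha_k^2t^{2k-3}\le C\min\{t,\ (|\alpha_2|+t)^{5/3}m(t)^{1/3}\}. \tag{9}$$

It remains to bound (9) on the event $t>r_n$. Since $t\le2b$,

$$|\alpha_0|b+|\alpha_1|b^2\le2(b/t)^2m(t).$$

Also $r_n^5\ge n^{-1/3}(b^3/n)^{2/3}=b^2/n$. On this event, therefore,

$$\Delta(b)\le C\{(m(t)r_n^3)^{1/2}+r_n^3\}.$$

Substituting in (8) and solving the quadratic inequality gives $m(t)=O_*(r_n^3)$ there. Thus (9) is $O_*(r_n)$. ∎

The next two lemmas are used for the lower bounds.

**LEMMA 5.** *Let $f_0$ be the exponential density and $k=0$, or let $f_0$ be the Maxwell density, $k=2$ and $s\ge4$. For large $n$, there is $f_1\in\mathcal F$ with endpoint $t>0$ such that*

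$$t^{k+1}\asymp n^{-1}+(b^{k+1}/n)^{1/2}+b^{s+1}$$

*and the laws of the counts under $f_0$ and $f_1$ are within $1/2$ in total variation. In the first case, $\int(f_1-f_0)^2\ge ct$. In the second, $|\theta(f_1)-\theta(f_0)|\ge ct$.*

**PROOF.** Let $p=F_0(b)\asymp b^{k+1}$. For a small fixed $\epsilon>0$, define $t$ by

$$F_0(t)=\mu:=\epsilon\max\{n^{-1},(p/n)^{1/2},b^{s+1}\}.$$

If one of the first two terms is largest, take $f_1=f_01_{[t,\infty)}/(1-\mu)$. When the first is largest, even the unbinned samples are within $n\mu=\epsilon$ in total variation. When the second is largest, $t<b$, and the chi-squared divergence for one binned observation is

$$\frac{\mu^2(1-p)}{p(1-\mu)^2}\le\frac{4\epsilon^2}{n}. \tag{10}$$

If the third term is largest, then $t=o(b)$. Add to $f_01_{[t,\infty)}$ a nonnegative smooth bump of mass $\mu$, supported in $(b/2,b)$, whose $i$th derivative is at most $C\epsilon b^{s-i}$ in absolute value for $i\le s$. The resulting density has exactly the bin probabilities of $f_0$.

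In every case $f_1\in\mathcal F$ for small $\epsilon$ and large $n$. The $L_2$ bound comes from the interval $[0,t]$. For the Maxwell density,

$$\theta(f_1)-\theta(f_0)=-f_0''(0)^2t+O(t^2+b^{s-1}),$$

and $b^{s-1}=o(t)$. ∎

**LEMMA 6.** *For each $\vartheta\in\mathbb R$ and all large $n$, let $\psi_{n,\vartheta}\ge0$ have bin integrals $p_j(\vartheta)$, $j\ge0$. Suppose that its total mass tends to one and differs from that of $\psi_{n,0}$ by $o(n^{-1/2})$. Suppose also that $p_j(0)\to0$ and $np_j(0)\to\infty$ for each $j$, and that*

$$2\sqrt n\,\big(\sqrt{p_j(\vartheta)}-\sqrt{p_j(0)}\big)_{j\ge0}\to\vartheta\zeta\quad\text{in }\ell^2,\qquad\zeta\ne0 .$$

*Sample from the normalized functions. Any sequence of real statistics of the counts that is tight under $\vartheta=0$ has a subsequence that converges in law, under every $\vartheta$, to a randomized statistic of one observation from $N(\vartheta,|\zeta|^{-2})$.*

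**PROOF.** Normalization does not change the $\ell^2$ limit. Consider the score equal to $\zeta_j/\sqrt{p_j(0)}$ on bin $j$. Its mean tends to zero and its second moment tends to $|\zeta|^2$. It satisfies Lindeberg's condition, since

$$\sum_j\zeta_j^2\,1\{\zeta_j^2>\epsilon np_j(0)\}\to0\qquad\text{for every }\epsilon>0.$$

The usual quadratic expansion of the log likelihood therefore gives local asymptotic normality with information $|\zeta|^2$. The conclusion follows from Prohorov's theorem, Le Cam's third lemma and the asymptotic representation theorem [see van der Vaart (1998), Chapters 7 and 9]. ∎

**PROOF OF THEOREM 1.** *Upper bounds.* Lemmas 1 and 3 give

$$\int(\tilde f1_{[\tau_1,\infty)}-f)^2=O_*(a^{2s}+1/n). \tag{11}$$

Put $P(x)=c_0/n-\int_x^T|\tilde f|$ and $\hat\sigma=\sqrt{c_0}/n$. The substitution $y=P(x)$ in (1) gives

$$\int(\hat f-\tilde f1_{[\tau_1,\infty)})^2\le\sup_{I_0}|\tilde f|\cdot H(\hat\sigma,P(\tau_1)), \tag{12}$$

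where

$$H(\sigma,w)=\int\{\Phi(y/\sigma)-1(y>w)\}^2dy=E|\sigma Z-w|-\sigma/\sqrt\pi .$$

The last equality is the standard formula for the continuous ranked probability score [see Gneiting and Raftery (2007)]. It shows that $H$ is Lipschitz in both arguments.

Let $p=F(T)$. Let $B$ be the number of points below $T$ in the sample of Lemma 1, so that $B$ is Binomial$(n,p)$ given $X_{(1)}$. Then

$$P(\tau_1)=\frac{B-np}{n}+O_*(n^{-1}+ba^s),\qquad \hat\sigma=(p/n)^{1/2}+O_*(n^{-1}). \tag{13}$$

We have $p=O_*(b+1/n)$. Considering separately $b\le n^{-1/(2s+1)}$ and its complement shows that $ba^s\le C\{(b/n)^{1/2}+b^{s+1}\}$. Thus (11)–(13) prove the upper bound in (i).

In the range of (ii), the quantities $a^{2s}$, $1/n$ and $ba^s$ are all $o((b/n)^{1/2})$. Lemmas 1–3 give

$$\sup_{I_0}|\tilde f|=f(\tau)+o_*(1),\qquad p/b\le f(\tau)+o_*(1).$$

By the $L_1$ Berry–Esseen theorem, the Wasserstein distance between $B-np$ and $N(0,np(1-p))$ is bounded by an absolute constant. For $\sigma'\le\sigma$,

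$$EH(\sigma,\sigma'Z)=\{2(\sigma^2+\sigma'^2)/\pi\}^{1/2}-\sigma/\sqrt\pi\le\sigma/\sqrt\pi .$$

Hence the mean of (12) is at most $\{\pi^{-1/2}f(\tau)^{3/2}+o(1)\}(b/n)^{1/2}$. The triangle inequality and (11) complete the upper bound.

*Lower bounds.* The term $n^{-2s/(2s+1)}$ is the classical bound for unbinned data, obtained from smooth perturbations on an interval where the density is positive [see Bretagnolle and Huber (1979)]. Lemma 5 with $k=0$ and the two-point inequality give the other terms in (2).

For (ii), put $A=f_0(\tau_0)$ and $\sigma=\{b/(nA)\}^{1/2}=o(b)$. Translate $f_0$ by at most $b$ so that its endpoint is a bin edge. Let $\tau_n$ lie at distance $(\sigma b)^{1/2}$ to the right of that edge, and truncate the translate at $\tau_n+\sigma\vartheta$. For fixed $\vartheta$, the normalized density $f_\vartheta$ eventually belongs to $\mathcal U_\eta(f_0)$.

Before normalization, only the first bin integral depends on $\vartheta$. It is asymptotic to $Ab$ and changes by $-A\sigma\vartheta(1+o(1))$. So Lemma 6 applies with $|\zeta|=1$. Also,

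$$f_\vartheta(\tau_n+\sigma y)/A\to1(y>\vartheta),\qquad y\ne\vartheta .$$

Give $\vartheta$ the prior $N(0,v)$, and count the loss as zero when $f_\vartheta$ is undefined or outside $\mathcal U_\eta(f_0)$. For each $y$, apply Lemma 6 to $\check f(\tau_n+\sigma y)/A$, clipped to $[0,2]$. By Fatou's lemma, the lower limit of its average squared error is at least the Bayes risk for $1(y>\vartheta)$ in the model $N(\vartheta,1)$.

The posterior in that model is normal with variance $v/(1+v)$. Since $\int\Phi(1-\Phi)=\pi^{-1/2}$, these Bayes risks integrate over $y$ to $[v/\{\pi(1+v)\}]^{1/2}$. Apply Fatou's lemma in $y$, multiply by $A^2\sigma$ and let $v\to\infty$. ∎

**PROOF OF THEOREM 2.** (i) Let $C_1,\dots,C_G$ be the cells. For an integer $N$ and $0\le i\le N$, define $v_i\in\mathbb R^G$ by

$$v_{ij}=\Big(\int_{C_j\cap[i/N,\infty)}e^{-x}dx\Big)^{1/2}.$$

Every coordinate is nonincreasing in $i$, so

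$$\sum_{i<N}|v_i-v_{i+1}|\le\sum_jv_{0j}\le\sqrt G .$$

Some consecutive pair is therefore within $\sqrt G/N$. Since $|v_i|\ge e^{-1/2}$, the normalized vectors are within $2\sqrt{eG}/N$. Their coordinates are the square roots of the cell probabilities for the endpoints $i/N$ and $(i+1)/N$.

Take $N=\lceil C\sqrt{nG}\rceil$ with $C$ large. The two laws of the counts are then within $1/2$ in total variation. The squared $L_2$ distance between the densities is at least $c/N$, which proves (i).

(ii) By translation, take the nodes to be the multiples of $b$. Compare the density equal to $1/2$ on $[0,1]$ with its normalized truncation at $t=\epsilon(b/n)^{1/2}\le b/2$. The linear counts are determined by the number $N$ of points in $[0,b]$, the sum of their distances from $b$, and the remaining points.

By the calculation in (10), the two laws of $N$ are within $C\epsilon$. Given $N$, the remaining points have the same law under both densities and are independent of the sum. The sum is distributed as $bU_N$ or $(b-t)U_N$, where $U_N$ is a sum of $N$ standard uniform variables.

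For $N\ge1$, the density $\varphi_N$ of $U_N$ is log-concave. It is therefore bounded by the reciprocal standard deviation $(12/N)^{1/2}$. The density of $\log U_N$ at $\log x$ is $x\varphi_N(x)$, which is unimodal and at most $(12N)^{1/2}$. A shift of size $-\log(1-t/b)\le2t/b$ thus changes its law by at most $2(t/b)(12N)^{1/2}$ in total variation.

Since $EN\le nb$, the overall distance is at most $C\epsilon$. The squared $L_2$ distance between the densities is at least $t/4$. Taking $\epsilon$ small proves (ii). ∎

**PROOF OF THEOREM 3.** Whenever $\hat\theta(\hat\tau)-\theta=O_*(r_n)$, we have

$$\frac{\hat h(\hat\tau)}{h_*}-1=-\frac{\hat\theta(\hat\tau)-\theta}{5\theta}+O_*(r_n^2). \tag{14}$$

On the event $\hat\theta(\hat\tau)\ge\theta/2$, this is Taylor's formula. The complement has probability $O(r_n^p)$ for every $p$, and $\hat h(\hat\tau)/h_*\le Cr_n^{-1/5}$ always.

By (5), Lemma 4 applies to $g_b$, which proves the upper bound. Lemma 5 with $k=2$ and the two-point inequality give the lower bounds. For unbinned data, use the truncation in that lemma with $\mu=\epsilon/n$. ∎

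**PROOF OF THEOREM 4.** Put $\rho=(b^3/n)^{1/6}$. The assumptions give $\rho=o(b)$, $n^{-1}+b^{s+1}=o(\rho^3)$ and $r_n\sim\rho$.

*Step 1: the lower bound.* Let $\gamma=f_0''(\tau_0)$. Translate $f_0$ by at most $b$ so that its endpoint $\tau_n$ lies at distance $(\rho b)^{1/2}$ to the right of a bin edge. Continue the translate to the left by its Taylor polynomial of degree $s-1$, and call the result $\bar f$.

Fix a smooth function $0\le\chi\le1$ that equals one near zero. Choose its support so small that $\bar f(\tau_n+x)\ge\gamma x^2/4$ on a neighborhood of it. Define

$$\psi_t(x)=\{\bar f(x)+e_t\chi(x-\tau_n)\}\,1(x\ge\tau_n+\rho t),\qquad e_t=\frac{\rho^3}{b}\left\{\Big(\frac b\rho\Big)^{1/2}+\frac{\gamma t^3}{6S}\right\}.$$

For fixed $t$, $e_t$ is eventually positive and is $o(\rho^2)$. The normalized density $f_{n,t}$ eventually belongs to $\mathcal U_\eta(f_0)$. Moreover, $\theta(f_{n,t})=\theta(f_0)-\gamma^2\rho t+o(\rho)$, so

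$$\frac{h_*(f_{n,t})}{h_*(f_0)}=1+\frac{\gamma^2\rho t}{5\theta(f_0)}+o(\rho). \tag{15}$$

Number the bins from the one containing $\tau_n$, and let $p_j(t)$ be the bin integrals of $\psi_t$. For fixed $j$,

$$p_j(0)\sim\frac{\gamma d_jb^3}{6},\qquad p_j(t)-p_j(0)=\frac{\gamma\rho^3t^3}{6}\{S^{-1}-1(j=0)\}+o(\rho^3).$$

For $j\ge1$, the difference is $O(\rho^3)$ uniformly, and $p_j(0)\ge cj^2b^3$ wherever the difference is nonzero. Hence $n(\sqrt{p_j(t)}-\sqrt{p_j(0)})^2\le C/j^2$. The total mass changes by $O(\rho^3/b)=o(n^{-1/2})$. By dominated convergence, Lemma 6 applies with $\vartheta=t^3$ and

$$|\zeta|^2=\frac\gamma6\cdot\frac{(S-1)^2+(S-1)}{S^2}=\frac{\gamma}{6\kappa}.$$

By scaling, the minimax risk for $t$ in the model $N(t^3,6\kappa/\gamma)$ is $\Lambda(6\kappa/\gamma)^{1/3}$. Randomization does not lower it, since the loss is convex.

Along any subsequence on which the normalized maximum risk is bounded, the statistics

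$$\frac{5\theta(f_0)}{\gamma^2\rho}\left\{\frac{\check h}{h_*(f_0)}-1\right\}$$

are tight. Lemma 6, (15) and Fatou's lemma give the lower bound $\Gamma(f_0)$.

*Step 2: a rule for the limit problem.* Fix $0<\epsilon<1/M$. There is a continuous nondecreasing $\delta$ with

$$\sup_tE\{\delta(t^3+Z)-t\}^2\le\Lambda+\epsilon. \tag{16}$$

Indeed, under a monotone likelihood ratio and squared error loss, every rule is weakly dominated by a monotone one [Karlin and Rubin (1956)]. Averaging such a rule over shifts of size at most $w$ makes it continuous. This increases its maximum root risk by at most $2w^{1/3}$.

We transfer $\delta$ to general quadratics by the comparison device of Lehmann (1988). Let $Q$ be a quadratic with $Q''=\gamma>0$. Let $v$ be the largest minimizer of $|Q|$, and put $Q^\sharp(y)=\max\{Q(y),\gamma(y-v)^2/2\}$. For $\lambda>0$, let $\Upsilon(Q,\lambda)$ be the solution $y$ of

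$$y=v+\lambda\,\delta\left(\frac{(y-v)^3}{\lambda^3}+\frac{6}{\gamma\lambda^3}\Big\{\int_v^0|Q|-\int_v^yQ^\sharp\Big\}\right). \tag{17}$$

The right side is nonincreasing in $y$ and jointly continuous in $(y,Q,\lambda)$. Thus the solution exists, is unique and is continuous in $(Q,\lambda)$.

Suppose that $Q\ge0$ on $[y_0,\infty)$. Either $Q\ge0$ everywhere, or $v$ is its larger root and $v\le y_0$. In both cases $Q^\sharp=|Q|$ between $v$ and $y_0$. The solution of (17) lies between $y_0$ and the value of the right side at $y_0$. Therefore

$$|\Upsilon(Q,\lambda)-y_0|\le\lambda|\delta(t^3+z)-t|,\qquad t=\frac{y_0-v}{\lambda},\quad z=\frac6{\gamma\lambda^3}\int_{y_0}^0|Q|. \tag{18}$$

*Step 3: the selector.* For $1\le j\le J$, let $w_j=d_j^{-1}/\sum_{i=1}^Jd_i^{-1}$. Define

$$V(u)=u^3+u^2\sum_{j=1}^Jw_j^2\{(u+j)^3-(u+j-1)^3\},\qquad0\le u\le1.$$

Then $V(u)\le u^2V(1)$, and $V(1)=1+1/\sum_{j=1}^Jd_j^{-1}$ decreases to $\kappa$ as $J\to\infty$. Fix $J$ with $V(1)\le\kappa+\epsilon$.

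Choose integers $D\to\infty$ so slowly that $(Db)^{s+1}=o(\rho^3)$, and set

$$g=g_{Db}+\frac1b\sum_{j=1}^Jw_j\Big(\frac{c_j}{n}-\int_{I_j}g_{Db}\Big).$$

Eventually $\Delta(Db)\le2D^{3/2}\Delta(b)$. By (5) with $k=1$, the oscillation of $g_{Db}-q$ on $[T-2b,T+Jb]$ is $O_*(D^{-1/2}\Delta(b)/b)$. Since $\sum w_j=1$, it follows that

$$g-q=\frac1b\sum_{j=1}^Jw_j\xi_j+o_*(\Delta(b)/b) \tag{19}$$

uniformly on that interval. So Lemma 4 applies to $g$. Norm equivalence also gives $(g-q)^{(k)}=O_*(b^{-k-1}\Delta(b))$ there.

Put $\hat\tau_1=\hat\tau(g)$ and $\hat u=\min\{1,(T-\hat\tau_1)/b\}$. Let $\hat Q$ be the quadratic Taylor polynomial at zero of $y\mapsto\rho^{-2}g(\hat\tau_1+\rho y)$. Let $\mathcal E$ be the event that $\hat u\ge\epsilon$, $\hat Q''\ge\epsilon$ and all coefficients of $\hat Q$ are at most $1/\epsilon$ in absolute value.

Off $\mathcal E$, put $\hat\tau_2=\hat\tau_1$. On $\mathcal E$, let $\hat\tau_2$ be the projection onto $[T-2b,T]$ of

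$$\hat\tau_1+\rho\,\Upsilon\big(\hat Q,\{6V(\hat u)/\hat Q''\}^{1/6}\big).$$

The selector is $\hat h(\hat\tau_2)$. Continuity and compactness give $|\hat\tau_2-\hat\tau_1|\le C_\epsilon\rho$. Hence, by Lemma 4,

$$W:=\rho^{-1}\int_{\hat\tau_2}^{\tau_1}(q'')^2=O_*(1).$$

In view of (7) and (14), it remains to bound $EW^2$.

*Step 4: the risk.* The event $nF(X_{(1)})>L$ has probability at most $e^{-L}$. Its contribution to $EW^2$ therefore tends to zero uniformly as $L\to\infty$. On its complement, the proofs above give the same moment bounds conditionally on $X_{(1)}$, with constants depending on $L$.

It thus suffices to argue conditionally, along an arbitrary sequence of densities and values of $X_{(1)}$ with $nF(X_{(1)})\le L$. Along such a sequence $W^2$ is uniformly integrable. Passing to a subsequence, assume that $2\alpha_2\to\gamma$ and $(T-\tau_1)/b\to u\in[0,1]$. Lemma 2 gives $f''(\tau)\to\gamma$. Put

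$$A=|\alpha_0|/\rho^2+|\alpha_1|/\rho .$$

Suppose first that $A\to\infty$. Then $\Delta(b)=O(A^{1/2}\rho^3)$, whereas $m(y\rho)\ge y^2A\rho^3$ for $0<y\le1$. By (8), $\hat\tau_1-\tau_1=o_p(\rho)$. The bounds on $g-q$ then give $|\hat Q(0)|+|\hat Q'(0)|=A(1+o_p(1))$. So $P(\mathcal E)\to0$, and $W\to0$ in probability.

Otherwise, we may assume that $\rho^{-2}q(\tau_1+\rho y)$ converges coefficientwise to a polynomial $Q$ of degree at most two, with $Q''=\gamma$. Now $\Delta(b)=O(\rho^3)$, so $\rho^{-2}g(\tau_1+\rho y)$ has the same limit in probability. Since $f\ge0$, we have $Q\ge0$ on $[0,\infty)$, and hence $\gamma\ge0$.

If $\gamma=0$, then (8) and (9) show that the integral of $(q'')^2$ between $\hat\tau_1$ and $\tau_1$ is $o_p(\rho)$. The correction from $\hat\tau_1$ to $\hat\tau_2$ adds $o(\rho)$. Again $W\to0$ in probability.

Suppose finally that $\gamma>0$. Uniformly on $[\tau_1,T+Jb]$,

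$$f(x)=\gamma(x-\tau_1)^2/2+o(b^2),\qquad g-f=O_p(\rho^3/b)=o_p(b^2).$$

Thus $g$ is negative only on a subset of $[\tau_1,T]$ of length $o_p(b)$, and $\int_{\tau_1}^T(|g|-g)=o_p(\rho^3)$. With probability tending to one, $\int_{T-2b}^{\tau_1}|g|\ge cb^3\gg\rho^3$ and the minimum in (4) is zero. By (19),

$$\int_{\tau_1}^{\hat\tau_1}|g|=u\sum_{j=1}^Jw_j\xi_j-\xi_0+o_p(\rho^3).$$

Divide by $\rho^3$ and use the sample of Lemma 1. The summands are independent and of size $O((nb^3)^{-1/2})$, and the variance tends to $\gamma V(u)/6$. Put $\lambda=\{6V(u)/\gamma\}^{1/6}$. The central limit theorem gives $(\hat\tau_1-\tau_1)/\rho\to_DY$, where

$$\int_0^Y|Q|=\gamma\lambda^3Z/6. \tag{20}$$

Jointly, $\hat Q\to_DQ(Y+\cdot)$ and $\hat u\to u$ in probability. Also,

$$W=-\gamma^2(\hat\tau_2-\tau_1)/\rho+o_p(1).$$

If $u=0$, then $P(\mathcal E)\to0$. If $u>0$, apply (18) to $Q(Y+\cdot)$ with $y_0=-Y$. There $z=Z$, and $t$ is nonrandom. Projection onto $[T-2b,T]$ cannot increase the distance from $\tau_1$. Hence (16) gives

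$$\limsup E(W^21_{\mathcal E})\le\gamma^4\lambda^2(\Lambda+\epsilon)\le\gamma^{11/3}\{6(\kappa+\epsilon)\}^{1/3}(\Lambda+\epsilon).$$

For the complement of $\mathcal E$, norm equivalence and (20) give

$$|Q(Y)||Y|+|Q'(Y)|Y^2+\gamma|Y|^3\le C\gamma^{1/2}u|Z|,$$

with $C$ independent of $\epsilon$. In the limit, failure of $\mathcal E$ implies that $\gamma\le\epsilon$, or $u\le\epsilon$, or $\max\{|Q(Y)|,|Q'(Y)|\}\ge1/\epsilon$. Since $\gamma\le M$, each alternative yields $\gamma^2|Y|\le C\epsilon^{1/3}(1+|Z|)$. Thus

$$\limsup E(W^21_{\mathcal E^c})\le C\epsilon^{2/3}.$$

Combining the cases with (7) and (14), we obtain

$$\limsup_{n\to\infty}\sup_{f\in\mathcal F}\Big[\rho^{-2}E_f\{\hat h(\hat\tau_2)/h_*-1\}^2-\Gamma(f)\Big]\le C\epsilon^{2/3}.$$

Letting $\epsilon$ decrease to zero sufficiently slowly with $n$ defines $\hat h_2$. ∎
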